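\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\LSPN}{\mathrm{LSPN}}
\newcommand{\ANS}{\mathrm{ANS}}
\newcommand{\nunull}{\nu^{\mathrm{null}}}
\newcommand{\nuplant}{\nu^{\mathrm{plant}}}

\title{A Computational Gap in the Error Exponent of\\ List-Decodable Sparse Mean Estimation}
\author{Claude}
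\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In list-decodable mean estimation, an $\alpha$ fraction of the samples come from $N(\mu,\I_d)$, the others are arbitrary, and the task is to produce a short list containing a point close to $\mu$. The minimax error is $\Theta(\log^{1/2}(1/\alpha))$. Every known algorithm that approaches it takes at least quasi-polynomial time, even when $\mu$ is $k$-sparse. We prove that polynomial-time algorithms must lose a power of the logarithm. Assume that noisy parities of $t$ attributes cannot be learned in polynomial time with an exponent independent of $t$. Then for every $C$ there is $c>0$ such that no algorithm running in time $d^C\poly(k/\alpha)$ has error $O(\log^{1/2+c}(1/\alpha))$. The bound holds for all algorithms, for oblivious outliers, and for polynomially long lists. The main ingredient is a way to amplify a single hidden parity into a hidden code of vanishing rate, while increasing the dimension by only a polylogarithmic factor.
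\end{abstract}

\section{Introduction}

Suppose that a fraction $\alpha\le 1/2$ of a data set in $\R^d$ is drawn from $N(\mu,\I_d)$ and that nothing is known about the rest. No single estimate of $\mu$ can be trusted, because the outliers may imitate other Gaussians. In \emph{list-decodable} mean estimation~\cite{CSV17}, the algorithm returns a list and is judged by the candidate closest to $\mu$.

The statistical side of this problem is understood. With $\poly(d/\alpha)$ samples and a list of size $O(1/\alpha)$, the optimal error is $\Theta(\log^{1/2}(1/\alpha))$~\cite{DKS18}. The known algorithms trade time for accuracy: moments of order $\ell$ give error roughly $\alpha^{-O(1/\ell)}$, in time at least $d^{\Omega(\ell)}$~\cite{DKS18,KSS18}. For $k$-sparse means, Zeng and Shen~\cite{ZS22} and Diakonikolas et al.~\cite{DKKPP22} obtained the same kind of trade-off from a number of samples polylogarithmic in $d$. Sparsity did not remove the factor $d^{\Omega(\ell)}$ from the running time. Approaching the minimax error requires $\ell$ to be nearly $\log(1/\alpha)$, and hence quasi-polynomial time.

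Lower bounds for restricted classes of algorithms suggest that this cost is real~\cite{DKS18,DKKPP22}. On the other hand, a similar quasi-polynomial barrier for clustering Gaussian mixtures was overcome by Liu and Li~\cite{LL22}. This leads to the following question.

\begin{quote}
Can any polynomial-time algorithm list-decode a Gaussian mean, sparse or not, with error $\log^{1/2+o(1)}(1/\alpha)$?
\end{quote}

We show that the answer is no, under a classical assumption of learning theory. In the problem $\LSPN(n,t,\eta)$ of learning sparse parities with noise, each example is a uniform $x\in\F_2^n$ together with the label $\sum_{i\in S}x_i$, flipped with probability $\eta$. The goal is to find the set $S$, which has size $t$. To our knowledge, every algorithm for constant $\eta>0$ takes time $n^{\Omega(t)}$; see~\cite{Val15}.

\begin{theorem}[Main result]\label{thm:main}
Fix $t\ge2$ and $\eta\in[0,\frac12)$, and let
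\[
b=t\cdot\Big\lceil \frac{8}{(1-2\eta)^2}\Big\rceil,\qquad \gamma=\frac{1}{3b\log b}.
\]
Suppose that an algorithm list-decodes $k$-sparse Gaussian means with error $O(\log^{1/2+\gamma}(1/\alpha))$, and that for some constant $C\ge1$ one of the following holds:
\begin{enumerate}
\item[(a)] it runs in time $d^C\poly(k/\alpha)$; or
\item[(b)] its sample size and list size are $\poly(k,\log d,1/\alpha)$, and it runs in time $d^C\exp(\poly(k,\log\frac1\alpha))$.
\end{enumerate}
Then $\LSPN(n,t,\eta)$ can be solved in time $O(n^{C+7})$.
\end{theorem}

The exponent $C+7$ depends on neither $t$ nor $\eta$. We therefore need only a weak form of the usual assumption, which we call the \emph{sparse parity conjecture}: for every $C$ there are $t$ and $\eta<\frac12$ such that $\LSPN(n,t,\eta)$ cannot be solved in time $O(n^C)$.

\begin{corollary}\label{cor:main}
Assume the sparse parity conjecture. For every $C\ge 1$ there is $c>0$ such that no algorithm satisfying (a) or (b) has error $O(\log^{1/2+c}(1/\alpha))$. In particular, no $\poly(d/\alpha)$-time algorithm has error $\log^{1/2+o(1)}(1/\alpha)$. If $\LSPN(n,t,\eta)$ requires time $n^{\Omega(t)}$ for one fixed $\eta$, then $c=\Omega(1/(C\log 2C))$.
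\end{corollary}

\begin{remark}
In the hard instances, $k\le\log^2(1/\alpha)$ and all nonzero entries of $\mu$ equal the same known value. The outliers are independent draws from a fixed distribution. In case (a), the sample size and the list size are limited only by the running time. Case (b) is the attribute-efficient setting of~\cite{ZS22}, and there the instances have $1/\alpha\le\log d$. An algorithm for arbitrary means also handles sparse ones, so the result covers the original problem of~\cite{CSV17,DKS18} as well.
\end{remark}

\begin{remark}
The conjecture follows from the hardness of learning juntas without noise~\cite{FGKP09}; see Lemma~\ref{lem:junta}. A polynomial-time list decoder with minimax error would thus learn every Boolean function of $t$ out of $n$ uniform attributes in time $O_t(n^{O(1)})$, with an exponent independent of $t$.
\end{remark}

\begin{remark}
For statistical query algorithms, a larger lower bound of $\alpha^{-\Omega(1)}$ on the error is known~\cite{DKS18,DKKPP22}. We do not prove a bound of that size. What we prove, for unrestricted algorithms, is that the exponent $\frac12$ in the minimax rate cannot be attained or approached in fixed polynomial time.
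\end{remark}

\subsection{Overview of Our Techniques}

We hide a block of $k$ dependent bits among $d-k$ uniform bits, and then convert each bit into a real number so that uniform bits become standard Gaussians. If the block is all zero with probability about $2^{-r}$, the data contain a Gaussian component with $\log(1/\alpha)=O(r)$ and $\|\mu\|_2^2=\Omega(k/\log k)$. We therefore need a block that is hard to detect and has $k\ge r^{1+\Omega(1)}$.

\vspace{0.1in}\noindent
{\bfseries Amplifying one parity.} \
A parity extends $t$ free bits to $t+1$ bits, so it only gives $k/r=1+1/t$. Hardness forces $t$ to be large, and this ratio is then too small to be useful. We apply the extension recursively $m$ times, as in a product code~\cite{Eli54}, so that $k/r$ grows exponentially in $m$. A block of level $j$ consists of a constant number of blocks of level $j-1$, tied together by parities.

\vspace{0.1in}\noindent
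{\bfseries Borrowed decoys.} \
To hide the parities of a level-$j$ block, we need about $n$ independent blocks of level $j-1$ as decoys. This causes two difficulties. If every block receives its own decoys, the dimension grows like $n^m$, and we need $m$ much larger than $t$. Moreover, the decoys are not uniform, so the inliers are not Gaussian while decoys are present.

Both difficulties are resolved by permuting all coordinates at random. One supply of decoys per level can then serve every block of the next level. The decoys can also be taken apart by the same argument that hides the main block. We assemble the supplies from uniform bits, use them to assemble one top-level block, and then dismantle the supplies from the top down. Only the top-level block and uniform bits remain. The whole process has at most $d\le kn$ steps, and noticing any one step amounts to detecting a sparse parity.

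\vspace{0.1in}\noindent
{\bfseries Removing label noise.} \
With constant noise, the event that no parity is flipped has probability $e^{-\Omega(k)}$, which would cancel the gain. We pass the noisy parities through a compression map that sends uniform strings to uniform strings and light strings to zero. This changes the gain per level from $1+1/t$ to $1+1/b$, and it makes the noise harmless for every $\eta<\frac12$.

\subsection{Related Works}

{\bfseries Lower bounds in restricted models.} \
The moment-matching method of~\cite{DKS17} gives statistical query lower bounds for list-decodable mean estimation~\cite{DKS18}. These were extended to sparse means and to low-degree tests in~\cite{DKKPP22}, and they are the closest predecessors of our result. The underlying hidden-direction problem also has sum-of-squares lower bounds~\cite{DKPP24} and, for a restricted family of instances, memory lower bounds~\cite{PGVSV27}.

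\vspace{0.1in}\noindent
{\bfseries Lower bounds by reduction.} \
Brennan and Bresler~\cite{BB20} derive a $k$-to-$k^2$ gap in the sample complexity of robust sparse mean estimation from a variant of planted clique. Such a gap disappears once the algorithm may take arbitrary polynomially many samples. Hopkins and Li~\cite{HL19} relate robust mean estimation for non-Gaussian inliers to small-set expansion. Bruna et al.~\cite{BRST21} obtain lattice-based hardness for mixtures whose components are far from spherical. Klivans and Kothari~\cite{KK14} embed sparse parities into Gaussian space to prove hardness of agnostic learning. Our conversion of bits into reals follows their idea and the rejection kernels of~\cite{BBH18}.

\vspace{0.1in}\noindent
{\bfseries Hidden linear structure.} \
Applebaum, Barak and Wigderson~\cite{ABW10} hide a small set of linearly dependent coordinates by assuming that planted dense subgraphs are hard to find. Christ and Gunn~\cite{CG24} hide many sparse parity checks in a pseudorandom code. Our proof is a hybrid argument over a recursive construction, in the tradition of~\cite{GGM86}. The new element is the borrowing and returning of decoys, which produces a short block of vanishing rate from the hardness of one parity.

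\subsection{Roadmap}

Section~\ref{sec:pre} defines the problems and constructs the hard distribution. Section~\ref{sec:reduction} gives the reduction and its guarantees, and Section~\ref{sec:conclusion} discusses what remains open. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

{\bfseries Notation.} \
Logarithms are natural, $[n]=\{1,\dots,n\}$, and $u_+=\max\{u,0\}$. The density of $N(a,1)$ is $\varphi_a$, and $\varphi=\varphi_0$. The parameters $t$ and $\eta$ are fixed throughout, and multiplicative constants may depend on them.

\vspace{0.1in}\noindent
{\bfseries Computation.} \
Algorithms are randomized. We count operations on real numbers, and samples from explicit one-dimensional densities, at unit cost. The reduction is Boolean apart from sampling the densities in~\eqref{eq:channel} and computing inner products. If the list decoder works in finite precision, these steps can be approximated with polynomial overhead, and the exponent $C+7$ becomes $O(C)$.

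\subsection{List Decoders and Sparse Parities}

\begin{definition}[List decoder]\label{def:decoder}
A \emph{list decoder for $(d,k,\alpha)$ with error $\varepsilon$} receives independent samples from
\[
\alpha N(\mu,\I_d)+(1-\alpha)Q,
\]
where $\mu\in\R^d$ has at most $k$ nonzero entries and $Q$ is an arbitrary distribution. With probability at least $\frac12$, it outputs a list containing some $\hat\mu$ with $\|\hat\mu-\mu\|_2\le\varepsilon$.
\end{definition}

An algorithm that tolerates adaptive outliers, as in~\cite{ZS22,DKKPP22}, meets this definition after $\alpha$ is changed by a constant factor. If a decoder exceeds its stated time or list size on some input, we stop it and take its output to be empty.

\begin{definition}[Planted and null examples]
For $S\subseteq[n]$ with $|S|=t$, a \emph{planted} example is $(x,\sum_{i\in S}x_i+e)\in\F_2^n\times\F_2$, where $x$ is uniform and $e\sim\mathrm{Ber}(\eta)$ is independent of $x$. A \emph{null} example is uniform on $\F_2^n\times\F_2$. An algorithm solves $\LSPN(n,t,\eta)$ if, for every $S$, it recovers $S$ from independent planted examples with probability at least $\frac23$.
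\end{definition}

We use the standard reduction from search to decision.

\begin{lemma}\label{lem:search}
Suppose that, for every $S$, a test accepts planted examples with probability at least $\delta$ higher than it accepts null examples. Then $\LSPN(n,t,\eta)$ can be solved with $O(\delta^{-2}n\log n)$ runs of the test.
\end{lemma}

\subsection{Blocks}

Let $\rho=\lceil 8/(1-2\eta)^2\rceil$, so that $b=\rho t\ge16$. The construction has a depth $m\ge1$, which determines
\begin{equation}\label{eq:params}
\begin{gathered}
L=\big\lceil\log\big(2(b+1)^m\big)\big\rceil,\qquad r=Lb^m,\qquad k=L(b+1)^m,\\
\alpha=e^{-3r},\qquad a=(8\log k)^{-1/2},\qquad \Delta=a\sqrt k .
\end{gathered}
\end{equation}
Here $r$ is the number of free bits in the hidden block, $k$ is its length, and $\Delta$ will be the norm of the mean. We write $\alpha_m$ when the depth needs to be shown.

\begin{lemma}[Parameters]\label{lem:params}
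We have $k\le\log^2(1/\alpha)$ and $\alpha_{m+1}\ge\alpha_m^{2b}$. Moreover, $\Delta/\log^{1/2+\gamma}(1/\alpha)\to\infty$ as $m\to\infty$.
\end{lemma}

A \emph{symbol} is an element of $\Sigma=\F_2^L$. We identify $\Sigma^\rho$ with $\F_2^{\rho L}$.

\begin{lemma}[Compression map]\label{lem:dec}
There is a map $\Dec:\Sigma^\rho\to\Sigma$, computable in time $\poly(L)$, such that $\Dec(w)$ is uniform when $w$ is uniform, and $\Pr[\Dec(\xi)\neq0]\le e^{-L}$ when $\xi\sim\mathrm{Ber}(\eta)^{\rho L}$.
\end{lemma}

Given $b$ symbols $u_1,\dots,u_b$, group them consecutively into $w_1,\dots,w_t\in\Sigma^\rho$. Their \emph{check symbol} is
\begin{equation}\label{eq:check}
g(u_1,\dots,u_b)=\Dec(w_1+\dots+w_t+\xi),\qquad \xi\sim\mathrm{Ber}(\eta)^{\rho L},
\end{equation}
where $\xi$ is drawn afresh in every evaluation. Algorithm~\ref{alg:enc} applies this operation recursively.

\begin{algorithm}[ht]
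\caption{$\Enc_j(z)$}\label{alg:enc}
\begin{algorithmic}[1]
\REQUIRE A level $j\ge0$ and a string $z$ of $b^j$ symbols.
\STATE {\bfseries if} $j=0$ {\bfseries then return} $z$.
\STATE Cut $z$ into strings $z_1,\dots,z_b$ of $b^{j-1}$ symbols each.
\STATE For each $p\in[b^{j-1}]$, let $z_{b+1}[p]\gets g(z_1[p],\dots,z_b[p])$.
\RETURN the concatenation of $\Enc_{j-1}(z_1),\dots,\Enc_{j-1}(z_{b+1})$.
\end{algorithmic}
\end{algorithm}

\begin{definition}[Block]
A \emph{level-$j$ block} is the random string $\Enc_j(z)$ with $z$ uniform. It has $L(b+1)^j$ bits. In particular, a level-$0$ block consists of $L$ uniform bits.
\end{definition}

\begin{lemma}\label{lem:zero}
A level-$m$ block equals $0^k$ with probability at least $2^{-r-1}$.
\end{lemma}

\subsection{From Bits to Gaussians}

Let $Z=\int(2\varphi-\varphi_a)_+$, and note that $Z\ge\int(2\varphi-\varphi_a)=1$. Define
\begin{equation}\label{eq:channel}
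f_1=\frac{(2\varphi-\varphi_a)_+}{Z},\qquad f_0=2\varphi-f_1 .
\end{equation}
Both functions are probability densities bounded by $2\varphi$, so they can be sampled by rejection. The map $\Gamma$ replaces each bit $y$ of a string or matrix by an independent sample from $f_y$. Since $(f_0+f_1)/2=\varphi$, it turns independent uniform bits into independent standard Gaussians.

\begin{lemma}[Hidden Gaussian]\label{lem:gauss}
Let $Y\in\F_2^d$ consist of a level-$m$ block, placed in a fixed order on a set $J\subseteq[d]$, and independent uniform bits elsewhere. Let $\mu=a\mathbf 1_J$, which is $k$-sparse and has norm $\Delta$. There is a distribution $Q$ such that the law of $\Gamma(Y)$ is within total variation distance $e\cdot k^{-4r}$ of $\alpha N(\mu,\I_d)+(1-\alpha)Q$.
\end{lemma}

\section{Main Reduction and Performance Guarantees}\label{sec:reduction}

For a parity instance with $n\ge t$ attributes, we work in dimension
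\begin{equation}\label{eq:dim}
d=L\Big((b+1)^m+\rho n\sum_{j=0}^{m-1}(b+1)^j\Big).
\end{equation}
This is the total length of one level-$m$ block and $\rho n$ blocks of each lower level. Summing the geometric series gives $n\le d\le k(1+n/t)\le kn$.

\begin{definition}[Configurations and merges]
A \emph{configuration} is a vector $\nu=(\nu_0,\dots,\nu_m)$ of nonnegative integers with $\sum_j\nu_jL(b+1)^j=d$. It defines a distribution $\D_\nu$ on $N\times d$ binary matrices. First draw $N$ independent rows, each a concatenation, in a fixed order, of independent blocks of which $\nu_j$ have level $j$. Then apply one uniformly random permutation to the columns.

An ordered pair $(\nu,\nu')$ is a \emph{merge at level $j\in[m]$} if
\[
\nu_{j-1}\ge\rho n+1,\qquad \nu'_{j-1}=\nu_{j-1}-(b+1),\qquad \nu'_j=\nu_j+1,
\]
and $\nu,\nu'$ agree in all other entries.
\end{definition}

Let $\nunull$ be the configuration with only level-$0$ blocks. Let $\nuplant$ have one level-$m$ block and otherwise only level-$0$ blocks. Lemma~\ref{lem:path} below joins them by a path $\nu^0,\dots,\nu^H$ of merges and reversed merges. Algorithm~\ref{alg:main} embeds its examples into a random step of this path, runs the list decoder, and tests the candidates on held-out samples.

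\begin{algorithm}[ht]
\caption{Main Algorithm: Detecting a Parity with a List Decoder}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Examples in $\F_2^n\times\F_2$, a depth $m$, and a list decoder $\A$ with sample size $N_1$.
\STATE $N_2\gets\lceil8/\alpha\rceil$, $N\gets N_1+N_2$.
\STATE Draw $h\in[H]$ uniformly. Let $(\nu,\nu')$ be the ordering of $\nu^{h-1},\nu^h$ that is a merge.
\STATE $X\gets\Gamma(\textsc{Embed}(\nu,\nu',N))$.
\STATE Run $\A$ on the first $N_1$ rows of $X$ to obtain a list $M$.
\STATE $\ANS\gets1$ if $\langle x,\hat\mu\rangle\ge\frac\Delta2\|\hat\mu\|_2$ for some nonzero $\hat\mu\in M$ and some $x$ among the last $N_2$ rows. Otherwise $\ANS\gets0$.\label{step:test}
\RETURN $\ANS$ if $\nu'=\nu^h$, and $1-\ANS$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Algorithm~\ref{alg:main}]\label{thm:reduction}
For every constant $A\ge1$ there is $m_0$ such that the following holds for all $m\ge m_0$ and $n\ge t$. Let $\A$ be a list decoder for $(d,k,\alpha)$ with error $\Delta/2$ and running time $T$. Suppose that its sample size and list size are at most $\alpha^{-A}$. Then, for every $S$,
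\[
\Pr[\text{Algorithm~\ref{alg:main} returns }1\mid\text{planted}]-\Pr[\text{Algorithm~\ref{alg:main} returns }1\mid\text{null}]\ \ge\ \frac1{4d}.
\]
The algorithm uses at most $Nr$ examples and runs in time $(Td/\alpha)\cdot\poly(L)$.
\end{theorem}

Theorem~\ref{thm:main} follows by choosing $m$ as a function of $n$ and applying Lemma~\ref{lem:search}. The next two subsections supply the ingredients of Theorem~\ref{thm:reduction}.

\subsection{Embedding a Parity into One Merge}

Algorithm~\ref{alg:embed} turns each attribute into $\rho$ blocks of level $j-1$, and the label into one more. It does not need to know $S$. Under null examples, these $\rho n+1$ blocks are independent. Under planted examples, the $b$ blocks that come from $S$ and the block that comes from the label together form one level-$j$ block.

\begin{algorithm}[ht]
\caption{$\textsc{Embed}(\nu,\nu',N)$}\label{alg:embed}
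\begin{algorithmic}[1]
\REQUIRE A merge $(\nu,\nu')$ at level $j$, and examples in $\F_2^n\times\F_2$.
\FOR{each of the $N$ rows}
\STATE Take fresh examples $(x^{s,p,l},y^{s,p,l})$, indexed by $s\in[\rho]$, $p\in[b^{j-1}]$ and $l\in[L]$.
\STATE For $i\in[n]$ and $s\in[\rho]$, define a string $z_{i,s}$ of $b^{j-1}$ symbols by $z_{i,s}[p]\gets(x_i^{s,p,l})_{l\in[L]}$.
\STATE Define a string $z_*$ of $b^{j-1}$ symbols by $z_*[p]\gets\Dec\big((y^{s,p,l})_{s\in[\rho],\,l\in[L]}\big)$.
\STATE Write down $\Enc_{j-1}(z_{i,s})$ for all $(i,s)$, followed by $\Enc_{j-1}(z_*)$.\label{step:write}
\STATE Append, in a fixed order, $\nu_{j-1}-\rho n-1$ independent blocks of level $j-1$ and $\nu_{j'}$ independent blocks of each level $j'\neq j-1$.
\ENDFOR
\RETURN the resulting matrix, with its columns permuted uniformly at random.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\textsc{Embed}]\label{lem:embed}
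On null examples, the output of Algorithm~\ref{alg:embed} has law $\D_\nu$. On planted examples it has law $\D_{\nu'}$, for every $S$.
\end{lemma}

\subsection{Borrowing and Returning the Decoys}

A merge requires many blocks of the level below, but it consumes only $b+1$ of them. The others can be used again, and eventually they can be dismantled by reversed merges. This keeps the path short at every depth.

\begin{lemma}[Short path]\label{lem:path}
There are configurations $\nunull=\nu^0,\nu^1,\dots,\nu^H=\nuplant$, with $1\le H\le d$, such that for each $h\in[H]$ either $(\nu^{h-1},\nu^h)$ or $(\nu^h,\nu^{h-1})$ is a merge. They can be listed in time $O(dm)$.
\end{lemma}

\section{Conclusion and Future Work}\label{sec:conclusion}

Under the sparse parity conjecture, every polynomial-time list decoder for Gaussian means misses the minimax error by a power of $\log(1/\alpha)$, and sparsity of the mean does not help. The main remaining question is whether the same assumption rules out every polylogarithmic error, or even error $\alpha^{-o(1)}$. Along the lines of this paper, that would require a hidden block whose length $k$ is superpolynomial in $r$. Our recursion gives only $k\approx r^{\log(b+1)/\log b}$.

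\appendix

\section{Omitted Proofs from Section~\ref{sec:pre}}

\subsection{Proof of Lemma~\ref{lem:search}}

\begin{proof}
Fix $i\in[n]$ and replace the $i$-th attribute of every example by a fresh uniform bit. If $i\notin S$, the examples remain planted. If $i\in S$, the discarded bit makes the label uniform and independent of the new attributes, so the examples become null.

By Hoeffding's inequality, $O(\delta^{-2}\log n)$ runs on fresh examples estimate the acceptance probability to within $\delta/3$, except with probability $1/(3n)$. Do this for every $i$. If all the estimates are accurate, then $S$ consists of the $t$ attributes with the smallest estimates.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:params}}

\begin{proof}
Since $b+1\le b^2$, we have $k\le r^2\le\log^2(1/\alpha)$. Increasing $m$ by one at most doubles $L$, so it multiplies $r$ by at most $2b$. This gives $\alpha_{m+1}\ge\alpha_m^{2b}$.

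For the last claim, note that $b^{2\gamma}=e^{2/(3b)}$. Therefore
\[
\frac{\Delta^2}{r^{1+2\gamma}}=\frac{1}{8L^{2\gamma}\log k}\Big(\big(1+\tfrac1b\big)e^{-2/(3b)}\Big)^m .
\]
The base of the power exceeds $1$, because $\log(1+\frac1b)\ge\frac1{b+1}>\frac2{3b}$. Both $L$ and $\log k$ are $O(m)$. The ratio thus tends to infinity, and the claim follows from $\log(1/\alpha)=3r$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dec}}

\begin{proof}
Order $\F_2^{\rho L}$ by Hamming weight, breaking ties lexicographically. Cut the order into $2^L$ consecutive classes of equal size, numbered from $0$. Let $\Dec(w)$ be the number of the class of $w$, written with $L$ bits. Uniform inputs then give uniform outputs. The position of $w$ in the order is a sum of $O(\rho L)$ binomial coefficients, so $\Dec$ is computable in time $\poly(L)$.

Let $\theta=1-2\eta$, and let $W$ be the set of strings of weight at most $(\frac12-\frac\theta4)\rho L$. By Hoeffding's inequality, $W$ has density at most $e^{-\theta^2\rho L/8}\le e^{-L}\le2^{-L}$. It is an initial segment of the order, so it lies in class $0$. The expected weight of $\xi$ is $(\frac12-\frac\theta2)\rho L$. Hoeffding's inequality again gives $\Pr[\xi\notin W]\le e^{-\theta^2\rho L/8}\le e^{-L}$.
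\end{proof}

\subsection{Proof of Lemma~\ref{lem:zero}}

\begin{proof}
Each evaluation of $g$ adds one symbol, so $\Enc_m$ makes $(b+1)^m-b^m$ evaluations. Draw all their noise vectors in advance. By Lemma~\ref{lem:dec} and the choice of $L$, the map $\Dec$ sends all of them to $0$ with probability at least $1-(b+1)^me^{-L}\ge\frac12$. Independently, the input is zero with probability $2^{-r}$. When both events occur, induction on the evaluations shows that each one receives zeros and returns zero.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}

\begin{proof}
Since $Z\ge1$, we have $f_0\ge2\varphi-(2\varphi-\varphi_a)_+=\min\{2\varphi,\varphi_a\}$. Using $\varphi_a(u)/\varphi(u)=e^{au-a^2/2}$, this reads
\[
f_0(u)\ge\varphi_a(u)\,e^{-\psi(u)},\qquad\text{where }\psi(u)=\big(au-a^2/2-\log2\big)_+ .
\]
Let $p$ be the density of $\Gamma(Y)$, and let $p_\mu$ be the density of $N(\mu,\I_d)$. Keeping only the event that the block is zero, Lemma~\ref{lem:zero} gives
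\[
p(x)\ge2^{-r-1}\prod_{i\in J}f_0(x_i)\prod_{i\notin J}\varphi(x_i)\ge2^{-r-1}\exp\Big(-\sum_{i\in J}\psi(x_i)\Big)\,p_\mu(x).
\]
Let $V=\{x:\sum_{i\in J}\psi(x_i)\le r\}$. As $2^{-r-1}e^{-r}\ge e^{-3r}=\alpha$, we obtain
\begin{equation}\label{eq:dominate}
p\ge\alpha\,p_\mu\mathbf 1_V .
\end{equation}

Next we bound the mass $\tau$ that $p_\mu$ puts outside $V$. Let $G\sim N(0,1)$. Since $k\ge17$, we have $a^2/2\le\log2-\frac12$, and hence $\psi(a+G)\le(aG-\frac12)_+$. With $\lambda=1/(2a^2)=4\log k$,
\[
\E\,e^{\lambda\psi(a+G)}\le1+\E\,e^{\lambda(aG-1/2)}=1+e^{\lambda^2a^2/2-\lambda/2}=1+e^{-1/(8a^2)}=1+\frac1k .
\]
The $k$ coordinates in $J$ are independent under $p_\mu$. Markov's inequality therefore gives
\[
\tau\le(1+1/k)^k\,e^{-\lambda r}\le e\cdot k^{-4r}.
\]

By~\eqref{eq:dominate}, the function $q=(p-\alpha p_\mu\mathbf 1_V)/(1-\alpha+\alpha\tau)$ is a probability density. Let $Q$ be its distribution. Then
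\[
p-\big(\alpha p_\mu+(1-\alpha)q\big)=\alpha\tau\,q-\alpha\,p_\mu\mathbf 1_{V^c}.
\]
The right-hand side is a difference of two nonnegative functions, each of integral $\alpha\tau$. The total variation distance is thus at most $\alpha\tau\le e\cdot k^{-4r}$.
\end{proof}

\section{Analysis of the Reduction}

\subsection{Proof of Lemma~\ref{lem:embed}}

\begin{proof}
Before the permutation, the rows are independent and identically distributed. Consider one of them. The strings $z_{i,s}$ are made of disjoint sets of attribute bits, so they are independent and uniform under both kinds of examples.

Suppose that the examples are null. The labels are then uniform and independent of the attributes. By Lemma~\ref{lem:dec}, $z_*$ is uniform and independent of all the $z_{i,s}$. Step~\ref{step:write} therefore writes $\rho n+1$ independent blocks of level $j-1$, and the complete row has the block counts $\nu$.

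Now suppose that the examples are planted with $S=\{i_1,\dots,i_t\}$. For each $p$,
\[
(y^{s,p,l})_{s,l}=\sum_{v=1}^t\big(z_{i_v,1}[p],\dots,z_{i_v,\rho}[p]\big)+\xi_p ,
\]
where the vectors $\xi_p\sim\mathrm{Ber}(\eta)^{\rho L}$ are independent of each other and of the attributes. Rename $z_{i_v,s}$ as $z_{(v-1)\rho+s}$. Comparing with~\eqref{eq:check} shows that $z_*[p]=g(z_1[p],\dots,z_b[p])$, with fresh noise for each $p$. Hence $z_*$ plays the role of $z_{b+1}$ in Algorithm~\ref{alg:enc}, and
\[
\big(\Enc_{j-1}(z_1),\dots,\Enc_{j-1}(z_b),\Enc_{j-1}(z_*)\big)
\]
is a level-$j$ block. The strings $\Enc_{j-1}(z_{i,s})$ with $i\notin S$ are level-$(j-1)$ blocks, independent of it and of each other. The complete row has the block counts $\nu'$.

In each case, the blocks occupy the same positions in every row. The matrix therefore differs from the concatenation in the definition of $\D_\nu$ or $\D_{\nu'}$ by a fixed permutation of the columns. The final uniform permutation removes this difference.
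\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}

\begin{proof}
To \emph{split} a level-$j$ block is to replace it, in the configuration, by $b+1$ blocks of level $j-1$. If at least $\rho n$ blocks of level $j-1$ are present beforehand, then a split is the reverse of a merge.

By~\eqref{eq:dim}, $\nu^*=(\rho n,\dots,\rho n,1)$ is a configuration. We describe two paths that start from it.
\begin{itemize}
\item For $j=m,m-1,\dots,1$ in turn, split all blocks of level $j$, one at a time. This path ends at $\nunull$.
\item Do the same for $j=m-1,\dots,1$, leaving the level-$m$ block untouched. This path ends at $\nuplant$.
\end{itemize}
While level $j$ is being processed, no block of level $j-1$ has yet been split, so at least $\rho n$ of them are present. Every step is thus the reverse of a merge.

A split increases the number of blocks by $b$, and a configuration has at most $d/L$ blocks. Each path therefore has at most $d/(bL)\le d/2$ steps, and the first has at least one. Follow the first path backwards and then the second forwards.
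\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

\begin{proof}
For $0\le h\le H$, let $\pi_h$ be the probability that Step~\ref{step:test} sets $\ANS=1$ when $X=\Gamma(Y)$ and $Y\sim\D_{\nu^h}$. The $o(1)$ terms below are taken as $m\to\infty$ and are uniform in $n$.

\vspace{0.05in}\noindent
\emph{The null end.} For $h=0$, the rows of $X$ are independent samples from $N(0,\I_d)$. The held-out rows are independent of $M$. A given row and a given nonzero candidate pass the test with probability at most $e^{-\Delta^2/8}$. Since $N_2\le9/\alpha$,
\[
\pi_0\le9\alpha^{-A-1}e^{-\Delta^2/8}=o(1),
\]
where we used $\Delta^2/\log(1/\alpha)\to\infty$ from Lemma~\ref{lem:params}.

\vspace{0.05in}\noindent
\emph{The planted end.} For $h=H$, condition on the column permutation. The rows of $X$ are then independent, and each has the law described in Lemma~\ref{lem:gauss}. Replace them by independent samples from $\alpha N(\mu,\I_d)+(1-\alpha)Q$. This changes the probability of any event by at most
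\[
N\cdot e\,k^{-4r}\le10e\cdot\alpha^{-A}\cdot\alpha^{\frac43\log k}=o(1).
\]
After the replacement, with probability at least $\frac12$ the list contains some $\hat\mu$ with $\|\hat\mu-\mu\|_2\le\Delta/2$. This vector is nonzero because $\|\mu\|_2=\Delta$. Expanding the square gives
\[
2\langle\mu,\hat\mu\rangle\ge\|\hat\mu\|_2^2+\tfrac34\Delta^2\ge\sqrt3\,\Delta\|\hat\mu\|_2 .
\]
In particular $\langle\mu,\hat\mu\rangle\ge\frac\Delta2\|\hat\mu\|_2$, so a sample from $N(\mu,\I_d)$ passes the test with probability at least $\frac12$. Given $M$, the held-out rows pass independently, each with probability at least $\alpha/2$. They all fail with probability at most $e^{-\alpha N_2/2}\le e^{-4}$. Hence
\[
\pi_H\ge\tfrac12(1-e^{-4})-o(1).
\]
Choose $m_0$ so that $\pi_H-\pi_0\ge\frac14$ for all $m\ge m_0$.

\vspace{0.05in}\noindent
\emph{The advantage.} Condition on the index $h$ and apply Lemma~\ref{lem:embed}. If $\nu'=\nu^h$, the algorithm returns $1$ with probability $\pi_h$ on planted examples and $\pi_{h-1}$ on null examples. If $\nu'=\nu^{h-1}$, the two probabilities are $1-\pi_{h-1}$ and $1-\pi_h$. In both cases the difference is $\pi_h-\pi_{h-1}$. Averaging over $h$ and using Lemma~\ref{lem:path}, the advantage is
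\[
\frac{\pi_H-\pi_0}{H}\ge\frac1{4d}.
\]

\vspace{0.05in}\noindent
\emph{Resources.} Each row uses $\rho Lb^{j-1}\le r$ examples and is generated in time $d\cdot\poly(L)$. The test takes time $O(|M|N_2d)$. Since $N_1\le T$ and $|M|\le T$, the total time is $(Td/\alpha)\cdot\poly(L)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $n$ is large. In each case we choose a depth $m=m(n)$ that tends to infinity, and we run the decoder with the parameters in~\eqref{eq:params} and~\eqref{eq:dim}. By Lemma~\ref{lem:params}, its error is eventually at most $\Delta/2$. We also have $k\le\log^2(1/\alpha)\le1/\alpha$.

\vspace{0.05in}\noindent
\emph{Case (a).} On these instances, $T\le d^C\alpha^{-C'}$ for some constant $C'\ge1$. Let $m$ be the largest depth with $\alpha_m^{-C'}\le n$. Then $1/\alpha\le n$, $k\le\log^2n$ and $d\le kn=n^{1+o(1)}$. It follows that $T\le n^{C+1+o(1)}$. By maximality and Lemma~\ref{lem:params}, $n<\alpha_{m+1}^{-C'}\le\alpha^{-2bC'}$. Thus $T\le\alpha^{-A}$ for a constant $A$, and the same bound holds for the sample size and the list size.

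\vspace{0.05in}\noindent
\emph{Case (b).} Let $m$ be the largest depth with $1/\alpha_m\le\log n$. Then $k\le(\log\log n)^2$, $d\le n^{1+o(1)}$ and $T\le n^{C+o(1)}$. By maximality, $\log d\le2\log n\le2\alpha^{-2b}$. The sample size and the list size are $\poly(k,\log d,1/\alpha)$, so they are again at most $\alpha^{-A}$ for a constant $A$.

\vspace{0.05in}
In both cases Theorem~\ref{thm:reduction} applies. It yields a test with advantage $1/(4d)$ and running time $n^{C+3+o(1)}$. By Lemma~\ref{lem:search}, $O(d^2n\log n)=n^{3+o(1)}$ runs of this test recover $S$. The total time is $n^{C+6+o(1)}=O(n^{C+7})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Apply the conjecture with exponent $C+7$ to obtain $t$ and $\eta$. Necessarily $t\ge2$, since the case $t=1$ takes time $O(n\log n)$. Take $c=\gamma$ in Theorem~\ref{thm:main}. If time $n^{\Omega(t)}$ is required at a fixed noise rate, we may take $t=O(C)$. Then $b=O(C)$ and $\gamma=\Omega(1/(C\log2C))$.
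\end{proof}

\section{Useful Lemmas}

The following reduction is due to Feldman, Gopalan, Khot and Ponnuswami~\cite{FGKP09}. We include a proof of the form used in the introduction.

\begin{lemma}[Juntas]\label{lem:junta}
If the sparse parity conjecture is false, then there is a constant $C$ such that, for every $t$, Boolean functions that depend on at most $t$ of $n$ attributes can be learned exactly from uniform examples in time $O_t(n^C)$.
\end{lemma}

\begin{proof}
Let $C\ge2$ be an exponent for which the conjecture fails. Write the target as $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and the label satisfies $(-1)^y=f(x)$. At most $2^t$ coefficients are nonzero, and each is a multiple of $2^{1-t}$. The relevant attributes form the union of the sets $S$ with $\hat f(S)\ne0$.

Draw $R\in\F_2^{(t+1)\times n}$ and $\sigma\in\F_2^{t+1}$ uniformly. Replace each example by $(x',y')=(x+R^\top u,\ y+\langle\sigma,u\rangle)$, where $u\in\F_2^{t+1}$ is fresh and uniform. Then $x'$ is uniform and independent of $u$, so
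\[
\E\big[(-1)^{y'}\mid x'\big]=\sum_{S:\,R\mathbf 1_S=\sigma}\hat f(S)\chi_S(x').
\]
The events $R\mathbf 1_S=\sigma$ are pairwise independent, and each has probability $2^{-t-1}$. A given nonzero coefficient is therefore the only one that survives with probability at least $2^{-t-2}$. In that event, after possibly flipping all labels, the new examples are planted examples for $S$ with noise rate $(1-|\hat f(S)|)/2<\frac12$.

Try the $O_t(1)$ possible values of $|S|$ and $\hat f(S)$, and repeat the experiment $O_t(1)$ times. Check each returned set by estimating its coefficient from the original examples. With probability at least $0.9$, this finds every nonempty set with a nonzero coefficient. The truth table of $f$ on the relevant attributes can then be read from $O_t(1)$ further examples.
\end{proof}

\end{document}
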